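# Minimax change point detection and inference for multivariate Hölder densities under mixing conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an exponentially α-mixing series of length $T$ in $\mathbb R^p$ whose marginal density is $r$-Hölder and changes at unknown times. Let $\kappa$ be the $L_2$ size of the changes and $\Delta$ their spacing. Madrid Padilla, Xu, Wang, Madrid Padilla and Yu (2023) obtain consistency when $\kappa^2\Delta\gg T^{p/(2r+p)}\log T$, and a refined localization error of order $\kappa^{-2-p/r}$. We show that, for spacings above a power of $\log T$, the detection threshold is $\kappa^{2+p/(2r)}\Delta\asymp\sqrt{\log(T/\Delta)}$. Above this threshold the minimax localization error is $\kappa^{-2}+\Delta^{-1}\kappa^{-4-p/r}$. We also obtain non-degenerate limiting distributions and valid confidence intervals with no stronger signal condition. Not knowing $r$ costs at most a factor $\sqrt{\log\log T}$ in the threshold and nothing in the localization error.

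## 1 Introduction

This paper determines how small a change in a smooth multivariate density can be and still be detected from dependent data, and how accurately its time can then be estimated.

We observe $X_1,\dots,X_T\in\mathbb R^p$, with marginal densities $f_1,\dots,f_T$ and strong mixing coefficients
$$\alpha_h\le e^{-2c_\alpha h},\qquad h\ge1, \tag{1}$$
where $c_\alpha>0$ is fixed. There are unknown integers $0=\eta_0<\eta_1<\dots<\eta_K<\eta_{K+1}=T$ such that
$$f_t\ne f_{t+1}\quad\text{exactly when}\quad t\in\{\eta_1,\dots,\eta_K\}. \tag{2}$$
The goals are to recover $K$, to estimate each $\eta_k$, and to attach a confidence interval to the estimate.

Such models suit financial, climate or neurological recordings, whose distribution may change in shape as well as in mean or covariance. Madrid Padilla, Yu, Wang and Rinaldo (2022) treated independent data with Lipschitz densities and jumps measured in the supremum norm. Model (1)–(2), with Hölder densities and $L_2$ jumps, is due to Madrid Padilla, Xu, Wang, Madrid Padilla and Yu (2023). We cite that paper as MXWMY, using the numbering of its January 2023 arXiv version. It gives a consistent estimator, a local refinement and limiting distributions, and we know of no sharper results for this model.

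Three gaps remain. First, the signal condition of MXWMY requires the jump to exceed the error of estimating a density, although testing is easier than estimation. Second, their localization rate has no matching lower bound for $L_2$ jumps. Third, their limit theory needs a much stronger signal than their consistency theorem. We close these gaps and show that both the signal condition and the localization rate can be improved polynomially.

Section 2 states the model and summarizes the results. Section 3 defines the estimators, Section 4 contains the theory, and Section 5 concludes. All proofs are in the appendices.

### 1.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathbb R^p)$, and $\|\cdot\|_\infty$ for the supremum norm. For a random variable $Y$, put $[Y]_q=(\mathbb E|Y|^q)^{1/q}$. For a random function $S$, put $[S]_q=(\mathbb E\|S\|^q)^{1/q}$. Time intervals are sets of integers, and the intervals $(\eta_{k-1},\eta_k]$ are called *segments*.

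A function $f$ belongs to $\mathcal H^r(L)$ on a cube if, for all $x,x_0$ in the cube, $f(x)$ is within $L|x-x_0|^r$ of the Taylor polynomial of $f$ at $x_0$. The degree of that polynomial is the largest integer smaller than $r$. The coefficient $\alpha_h$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $t$, $E\in\sigma(X_i:i\le t)$ and $E'\in\sigma(X_i:i\ge t+h)$.

Limits are taken as $T\to\infty$ along an arbitrary sequence of models. The positive constants $C,c$ may change from line to line and depend only on the fixed parameters of the assumptions and the procedure. Throughout,
$$\ell=\log T,\qquad \Lambda=\ell^{64}.$$

## 2 Model setup

**Assumption 1.** Conditions (1) and (2) hold, and there are constants $r,L>0$ and $B\ge4$ with the following properties.

**a.** Every $f_t$ is bounded by $B$, vanishes outside a set $\mathcal X$ of Lebesgue measure at most $B$, and belongs to $\mathcal H^r(L)$ on each cube $z+[0,1)^p$, $z\in\mathbb Z^p$.

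**b.** For $t\ne t'$, the pair $(X_t,X_{t'})$ has a density bounded by $B$.

Part **a** covers densities that are Hölder on all of $\mathbb R^p$, as used in the kernel bias bound of MXWMY. It also covers densities on the unit cube that are smooth only inside it. MXWMY state part **b** for the pairs $(X_1,X_{t+1})$ and apply it to all pairs in their proofs. We do not impose their condition $\Delta\asymp T$, and $K$ may diverge.

For $1\le k\le K$, define
$$\delta_k=f_{\eta_k+1}-f_{\eta_k},\qquad \kappa_k=\|\delta_k\|,\qquad \Delta_k=\min\{\eta_k-\eta_{k-1},\,\eta_{k+1}-\eta_k\},$$
and
$$\epsilon_k=\kappa_k^{-2}+\Delta_k^{-1}\kappa_k^{-4-p/r}. \tag{3}$$

### 2.1 Summary of the results

- All change points are recovered when $\kappa_k^{2+p/(2r)}\Delta_k\gg\sqrt{\log(T/\Delta_k)}$ and the spacings exceed a power of $\log T$. If $r$ is unknown, $\log\log T$ is added under the root (Theorem 1).
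- Under the same condition, a refined estimator has error $O_p(\epsilon_k)$. We find its limiting distribution for fixed and for vanishing jumps (Theorem 2).
- For vanishing jumps, we construct asymptotically exact confidence intervals of length $O_p(\epsilon_k)$ (Theorem 3).
- Neither the threshold $\sqrt{\log(T/\Delta_k)}$ nor the rate (3) can be improved, even for independent data and known $r$ (Theorem 4).

When $\Delta\asymp T$ and $r$ is known, the comparison is as follows.

| | MXWMY | This paper |
|---|---|---|
| Signal for consistency | $\kappa\gg T^{-r/(2r+p)}\sqrt{\log T}$ | $\kappa\gg T^{-2r/(4r+p)}$ (optimal) |
| Signal for inference | $\kappa^{3+3p/r}\gg T^{-2r/(2r+p)}\log T$ | $\kappa\gg T^{-2r/(4r+p)}$ |
| Refined error | $\kappa^{-2-p/r}$ | $\kappa^{-2}+T^{-1}\kappa^{-4-p/r}$ (optimal) |

## 3 Split-block change point estimators and their refinement

Fix an integer $\bar r\ge r$. For a *level* $j\ge0$, put $D_j=2^{jp}$. Let $\mathcal V_j\subset L_2(\mathbb R^p)$ consist of the functions that are polynomials of degree less than $\bar r$ on each dyadic cube of side $2^{-j}$, and let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. Let $\{\varphi_\nu\}$ be the orthonormal basis of $\mathcal V_j$ obtained by rescaling a fixed polynomial basis to each cube. Set $F_{t,j}=\sum_\nu\varphi_\nu(X_t)\varphi_\nu$. Since $\sum_\nu|\varphi_\nu|\le C\sqrt{D_j}$, we have, for $\psi\in\mathcal V_j$,
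$$\langle F_{t,j},\psi\rangle=\psi(X_t),\quad \mathbb EF_{t,j}=\Pi_jf_t,\quad \|F_{t,j}\|\le C\sqrt{D_j},\quad \|\psi\|_\infty\le C\sqrt{D_j}\,\|\psi\|. \tag{4}$$

**Definition 1 (Split-block statistic).** The *window* $(n,b)$ is the interval $(b-5n,b+5n]\subset(0,T]$. It contains the four blocks
$$I_i=(b+2in,\ b+(2i+1)n],\qquad I_{-i}=(b-(2i+1)n,\ b-2in],\qquad i=1,2.$$
With $\hat f_{i,j}=n^{-1}\sum_{t\in I_i}F_{t,j}$, define
$$g_j=\hat f_{2,j}-\hat f_{-2,j},\qquad U_j=\langle g_j,\ \hat f_{1,j}-\hat f_{-1,j}\rangle .$$

The outer blocks estimate the direction of the change, and the inner blocks are compared along that direction. The squared norm $\|g_j\|^2$ has a bias of order up to $D_j/n$. Splitting removes this bias and leaves fluctuations of order $\sqrt{D_j}/n$.

**Definition 2 (Windows and thresholds).** Let $\mathcal J$ be the set of windows in which $n\ge\Lambda$ is a power of two and $b$ is a multiple of $n$. For any integer $n\ge\Lambda$, a level $j$ is *admissible* if $\Lambda\le D_j\le n^2/\Lambda$. Given $\lambda>0$ and a guess $r_0>0$ for the smoothness, put
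$$j_n=\frac{2\log_2n}{4r_0+p},\qquad x_{n,j}=\log\frac Tn+\log(1+|j-j_n|),\qquad \tau_{n,j}=\frac{\lambda\sqrt{D_jx_{n,j}}}{n}.$$

**Algorithm 1 (Preliminary estimators).**

1. Flag each window in $\mathcal J$ for which $U_j>\tau_{n,j}$ at some admissible level.
2. Visit the flagged windows in order of increasing $n$. Keep a window if it is disjoint from all windows already kept.
3. Output the centers $b$ of the kept windows, ordered as $\hat\eta_1<\dots<\hat\eta_{\hat K}$.

The refinement chooses a window and a level from the data. We round these choices on randomly shifted grids. With probability tending to one, they then agree with choices that do not depend on the data.

Let $V=(V_1,V_2,V_3)$ be uniform on $[0,1)^3$ and independent of the data. Write $\lfloor y\rfloor_v=\lfloor y-v\rfloor+v$. Set $\hat\eta_0=0$, $\hat\eta_{\hat K+1}=T$ and $\hat\Delta_k=\min\{\hat\eta_k-\hat\eta_{k-1},\hat\eta_{k+1}-\hat\eta_k\}$.

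**Algorithm 2 (Refinement of $\hat\eta_k$).**

1. Take the window with
$$n=\big\lfloor 2^{\lfloor\log_2\hat\Delta_k\rfloor_{V_1}}/8\big\rfloor,\qquad b=\big\lfloor (n/2)\lfloor2\hat\eta_k/n\rfloor_{V_2}\big\rfloor .$$
2. On this window, compute $\hat\kappa_k^2=\max_j(U_j-\tau_{n,j})$ over admissible $j$. Put $w=\tfrac12\,2^{\lfloor\log_2\hat\kappa_k^2\rfloor_{V_3}}$.
3. Let $\hat\jmath$ be the least admissible $j$ with $D_j\ge nw/\Lambda$ and $U_j\ge w$. Put $g=g_{\hat\jmath}$.
4. Let $\bar g_\pm$ be the average of $g(X_t)$ over $I_{\pm1}$, and let $\bar g=(\bar g_++\bar g_-)/2$. Output
$$\tilde\eta_k\in\operatorname*{arg\,min}_{b-n\le u\le b+n}Q(u),\qquad Q(u)=\sum_{t=b-n+1}^{u}\{g(X_t)-\bar g\}.$$

If any step is undefined, set $\tilde\eta_k=\hat\eta_k$.

When the occupied cubes are stored in a hash table, each $U_j$ takes $O(n)$ operations, and the two algorithms together take $O(T\log^2T)$.

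## 4 Consistent estimation and limiting distributions

### 4.1 Consistency of preliminary estimators

Put $\vartheta=\min\{2r,p\}/(4r+p)$ and $\rho=\Lambda^{3/\vartheta}$, which is a fixed power of $\log T$. Let $\iota=0$ if $r_0=r$, and $\iota=\log\log T$ otherwise.

**Assumption 2 (Signal-to-noise ratio).** For some $\gamma_T\to\infty$, however slowly, and for all $k$,
$$\Delta_k\ge\gamma_T\,\rho\qquad\text{and}\qquad \kappa_k^{2+p/(2r)}\Delta_k\ge\gamma_T\sqrt{\log(T/\Delta_k)+\iota}.$$
The tuning parameter satisfies $\lambda\to\infty$, $\lambda\le\log T$ and $\lambda^2=o(\gamma_T)$.

**Theorem 1.** Under Assumptions 1 and 2 there is a deterministic sequence $e_T\to0$ such that, for large $T$, the following holds with probability at least $1-C\lambda^{-2}-T^{-1}$. We have $\hat K=K$ and, for all $k$,
$$|\hat\eta_k-\eta_k|\le\min\Big\{e_T\Delta_k,\ C\big(\lambda^2\kappa_k^{-2-p/(2r)}\sqrt{\log T}+\rho\big)\Big\}.$$

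### 4.2 Limiting distributions based on refined estimators

Fix an index $k$, which may depend on $T$. Let $\mathcal S_-$ and $\mathcal S_+$ be the segments before and after $\eta_k$, with densities $f_-$ and $f_+$. For deterministic $\psi\in L_2$, define the long-run variances
$$\Sigma_\pm(\psi)=|\mathcal S_\pm|^{-1}\operatorname{Var}\Big(\sum_{t\in\mathcal S_\pm}\psi(X_t)\Big).$$
For a random function $g$, the symbol $\Sigma_\pm(g)$ means this quadratic form evaluated at the realized $g$.

**Assumption 3.**

**a.** Within each of $\mathcal S_-$ and $\mathcal S_+$, the law of $(X_t,X_{t'})$ depends only on $t'-t$.

**b.** We have $\mathcal X=[0,1)^p$. For a constant $c_0>0$, every $\psi\in L_2$ supported in $\mathcal X$ with $\int\psi=0$ satisfies $\Sigma_\pm(\psi)\ge c_0\|\psi\|^2$.

Stationarity is implicit in the central limit theorem used by MXWMY. Part **b** only prevents the limit from degenerating. It holds, for example, for independent observations whose densities are bounded below on the cube.

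Let $\mathbb B_1,\mathbb B_2$ be independent standard Brownian motions. For $\mu>0$ and $\sigma_\pm\ge0$, define
$$\mathcal Z(\mu,\sigma_-,\sigma_+)=\operatorname*{arg\,min}_{u\in\mathbb R}\Big\{\frac{\mu|u|}2+\sigma_-\mathbb B_1(-u)\mathbf 1_{\{u<0\}}+\sigma_+\mathbb B_2(u)\mathbf 1_{\{u>0\}}\Big\},$$
and let $G(\cdot\,;\mu,\sigma_-,\sigma_+)$ be its distribution function.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

**a. (Rate)** $|\tilde\eta_k-\eta_k|=O_p\big(\kappa_k^{-2}+\Delta_k^{-1}\kappa_k^{-4-p/r}\big)$.

**b. (Non-vanishing regime)** Suppose there is a process $(X'_t)_{t\in\mathbb Z}$, not depending on $T$, such that $(X_{\eta_k+t})_{|t|\le m}$ has the law of $(X'_t)_{|t|\le m}$ for each fixed $m$ and all large $T$. Define a two-sided random walk by $P(0)=0$ and
$$P(t)-P(t-1)=\delta_k(X'_t)-\tfrac12\langle\delta_k,f_++f_-\rangle,\qquad t\in\mathbb Z.$$
If $P$ has an almost surely unique minimizer, then $\tilde\eta_k-\eta_k\xrightarrow{\mathcal D}\operatorname*{arg\,min}_tP(t)$.

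**c. (Vanishing regime)** Suppose that $\kappa_k\to0$ and that Assumption 3**a** holds.

**c.1.** If $\kappa_k^{2+p/r}\Delta_k/\Lambda\to\infty$ and $\Sigma_\pm(\delta_k)/\kappa_k^2\to\sigma_\pm^2$, then
$$\kappa_k^2(\tilde\eta_k-\eta_k)\xrightarrow{\mathcal D}\mathcal Z(1,\sigma_-,\sigma_+).$$

**c.2.** If Assumption 3**b** holds, then, with no further condition on the signal,
$$G\big(\tilde\eta_k-\eta_k;\ \langle g,\delta_k\rangle,\ \Sigma_-(g)^{1/2},\ \Sigma_+(g)^{1/2}\big)\xrightarrow{\mathcal D}\mathrm{Unif}(0,1).$$

The rate changes form at $\kappa_k\asymp\Delta_k^{-r/(2r+p)}$, the density estimation rate. Above that point the error is $\kappa_k^{-2}$, with an exponent free of dimension and smoothness. Below it, $\delta_k$ cannot in general be estimated with small relative error. The change can nevertheless be located, and **c.2** describes the error.

#### 4.2.1 Consistent long-run variance estimation

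Put $R=\lceil\log T\rceil$ and $m=\lfloor n/R\rfloor$. Divide the first $Rm$ points of $I_{\pm1}$ into $R$ consecutive batches of length $m$, and let $\bar g_{\pm,i}$ be the mean of $g(X_t)$ over batch $i$. Define
$$\hat\sigma_\pm^2=\frac mR\sum_{i=1}^R(\bar g_{\pm,i}-\bar g_\pm)^2 .$$
Let $\hat q(a)$ be the $a$-quantile of $G(\cdot\,;U_{\hat\jmath},\hat\sigma_-,\hat\sigma_+)$.

**Theorem 3.** Suppose that Assumptions 1–3 hold and $\kappa_k\to0$. Then $\hat\sigma_\pm^2/\Sigma_\pm(g)\to1$ and $U_{\hat\jmath}/\langle g,\delta_k\rangle\to1$ in probability. For each $a\in(0,1)$, the interval
$$\big[\tilde\eta_k-\hat q(1-a/2),\ \tilde\eta_k-\hat q(a/2)\big]$$
contains $\eta_k$ with probability tending to $1-a$, and its length is $O_p(\epsilon_k)$.

### 4.3 Minimax lower bounds

Let $\mathcal P(\kappa,\Delta)$ be the set of laws of *independent* observations that satisfy Assumption 1, have $K\le2$, and have $\kappa_k=\kappa$ and $\Delta_k\ge\Delta$ for all $k$.

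**Theorem 4.** There are constants $c,\kappa_0>0$, depending only on $r,p,L$, such that the following hold for every $0<\kappa\le\kappa_0$ and every integer $1\le\Delta\le T/3$. The infima run over all estimators, including randomized ones.

**a.** If $\kappa^{2+p/(2r)}\Delta\le c\sqrt{\log(T/\Delta)}$, then
$$\inf_{\hat K}\sup_{\mathbb P\in\mathcal P(\kappa,\Delta)}\mathbb P(\hat K\ne K)\ge\tfrac14.$$

**b.** With $\epsilon=\kappa^{-2}+\Delta^{-1}\kappa^{-4-p/r}$,
$$\inf_{\hat\eta}\sup_{\mathbb P\in\mathcal P(\kappa,\Delta):\,K=1}\mathbb P\big(|\hat\eta-\eta_1|\ge c\min\{\Delta,\epsilon\}\big)\ge\tfrac14 .$$

Assumption 2 gives $\epsilon_k=o(\Delta_k)$, so part **b** matches Theorem 2**a**.

### 4.4 Discussions on the split-block estimators

**Tuning parameters.** The procedure uses $\lambda$, an upper bound $\bar r$ and a guess $r_0$. It does not use $L$, $B$, $c_\alpha$, $\kappa_k$ or $\Delta_k$. A wrong guess $r_0$ changes the order of the signal condition only when $\log(T/\Delta_k)\ll\log\log T$. The exponent in $\Lambda$ was chosen to keep the proofs short. It is far too large for practical sample sizes, so the guarantees are asymptotic.

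**Comparison with MXWMY.** Their Assumption 3 implies $\Delta\gtrsim T^{p/(2r+p)}$ and $\kappa^{2+p/r}\Delta\gg\log T$. It therefore implies our Assumption 2, and it gives $\epsilon_k\asymp\kappa_k^{-2}$. Wherever their theorems apply, Theorem 2**a** thus improves their refined rate by the factor $\kappa_k^{p/r}$. Their Assumption 4, which their limit theory uses, implies the signal condition in **c.1**.

The change of rate also affects the limit law. The variance in their equation (13) is the limit of $\kappa_k^{p/r-2}T^{-1}\operatorname{Var}\sum_t\psi(X_t)$, where $\psi$ is the jump smoothed twice by their kernel. Since $\|\psi\|\le C\kappa_k$, Lemma 3 below bounds this quantity by $C\kappa_k^{p/r}$. Under Assumption 1, their vanishing-regime limit is therefore the point mass at zero. The lower bound $\kappa^{-2-p}$ that they quote from Madrid Padilla et al. (2022) concerns supremum-norm jumps and does not conflict with (3).

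**Related work.** The exponent $2r/(4r+p)$ and the random-sign alternatives in Theorem 4 come from goodness-of-fit testing (Ingster, 1987). A $\log\log$ price for adaptation in testing was found by Spokoiny (1996).

The closest precedent for the second term of (3) is Wang and Shao (2023). For one mean change in independent high-dimensional data, they obtain a rate and a Brownian limit for a U-statistic estimator. With identity covariance in dimension $\kappa^{-p/r}$, their rate is our second term.

Estimating a direction on one part of a sample and projecting another part onto it is the cross U-statistic idea of Kim and Ramdas (2024). It is used for change point tests in time series by Zhang, Zhu and Shao (2026) and Ghoshal and Shao (2026). Algorithm 1 follows the bottom-up aggregation of Pilliat, Carpentier and Verzelen (2023). The penalized maximum $\hat\kappa_k^2$ follows Laurent and Massart (2000). Stabilizing an output by random rounding is borrowed from Impagliazzo, Lei, Pitassi and Sorrell (2022).

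Other recent work considers different targets or sampling models. McGonigle and Cho (2025) use a fixed characteristic-function discrepancy, Luo et al. (2026) study changes in moments, and Hore and Ramdas (2026) construct conformal confidence sets. Song (2026) surveys the area.

## 5 Conclusion

For Hölder densities with $L_2$ jumps, the detection threshold and the localization rate under Assumption 1 are the same as for independent data, provided the spacings exceed a power of $\log T$. Inference on a change point is possible as soon as the signal diverges relative to that threshold.

Some questions remain. We have not proved that the $\log\log T$ term for unknown $r$ is necessary in this model. We have not treated shorter spacings, finite-sample calibration or numerical performance. As in MXWMY, our confidence intervals cover only the vanishing regime.

# Appendices

Appendices A–D prove the theorems, using the auxiliary results of Appendices E–G. Except in Appendix D, $T$ is assumed large. The condition $q\lesssim\ell$ means that $q$ is at most a fixed multiple of $\ell$, on which the constants may depend.

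For a given level $j$, write
$$S_I=\sum_{t\in I}(F_{t,j}-\Pi_jf_t),\qquad \xi_i=S_{I_i}/n.$$
Call a window *regular* if $(b-5n,b-2n]$ lies in one segment, with density $f_-$, and $(b+2n,b+5n]$ lies in one segment, with density $f_+$. For such a window put $\delta=f_+-f_-$, $\kappa=\|\delta\|$ and $\mu_j=\|\Pi_j\delta\|^2$. Then
$$U_j=\mu_j+U_j'+U_j'', \tag{5}$$
where
$$U'_j=\langle\Pi_j\delta,\ \xi_2-\xi_{-2}+\xi_1-\xi_{-1}\rangle,\qquad U''_j=\langle\xi_2-\xi_{-2},\ \xi_1-\xi_{-1}\rangle .$$

## A Proof of Theorem 1

**Step 1: a window for each change point.** Let $n_k$ be the least power of two $n\le T$ such that
$$n\ge\rho,\qquad n\kappa_k^{2+p/(2r)}\ge\lambda^2\sqrt{\log(T/n)+\iota}. \tag{6}$$
Fix $\varepsilon\in(0,1/2)$. Since $T/\Delta_k\ge2$, a power of two $n\in[\varepsilon\Delta_k,2\varepsilon\Delta_k)$ satisfies $\log(T/n)\le C_\varepsilon\log(T/\Delta_k)$. By Assumption 2 it satisfies (6) for large $T$, uniformly in $k$. Hence $n_k$ exists, and
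$$\max_k n_k/\Delta_k\to0,\qquad n_k\le C\big(\lambda^2\kappa_k^{-2-p/(2r)}\sqrt\ell+\rho\big). \tag{7}$$
Let $b_k$ be the multiple of $n_k$ with $b_k\le\eta_k<b_k+n_k$. The window $\mathcal W_k=(n_k,b_k)$ belongs to $\mathcal J$ and is regular, with $\delta=\delta_k$.

**Step 2: the good event.** Consider the event on which, at all admissible levels,

- $|U''_j|\le\tau_{n,j}$ for every regular window in $\mathcal J$, and
- $|U'_j|\le\kappa_k^2/\ell$ for every $\mathcal W_k$.

There are at most $T/n$ windows of scale $n$, and $n_k\kappa_k^2\ge\Lambda$ by Lemma 7. By Proposition 1, the event fails with probability at most
$$\sum_{n\le T\text{ dyadic}}\frac Tn\cdot\frac{C}{\lambda^2}\Big(\frac nT\Big)^2+\frac K{T^2}\le\frac C{\lambda^2}+\frac1T .$$
We work on this event from now on.

Say that a window *covers* $\eta_k$ if it contains both $\eta_k$ and $\eta_k+1$. A window that covers no change point is regular with $\delta=0$. It has $U_j=U_j''$ and is not flagged. For $\mathcal W_k$, at the level $j^\dagger$ of Lemma 7, equation (5) gives
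$$U_{j^\dagger}\ge\tfrac34\kappa_k^2-\kappa_k^2/\ell-\tau_{n_k,j^\dagger}>\tau_{n_k,j^\dagger}.$$
So every $\mathcal W_k$ is flagged.

**Step 3: selection.** Each $\mathcal W_k$ meets a kept window of scale at most $n_k$, possibly itself. That kept window lies within distance $20n_k<\Delta_k$ of $\eta_k$. Being flagged, it covers a change point, so it covers $\eta_k$ and no other.

The kept windows are disjoint and each covers a change point. They are therefore in order-preserving bijection with the change points, and $|\hat\eta_k-\eta_k|\le5n_k$. The theorem follows from (7). ∎

## B Proof of Theorem 2

We drop the index $k$ from $\eta_k,\tilde\eta_k,\delta_k,\kappa_k$.

### Step 1: the tuning choices are asymptotically independent of the data

Define $n^\circ,b^\circ,w^\circ,j^\circ$ by steps 1–3 of Algorithm 2, with $\Delta_k,\eta,\kappa^2,\mu_j$ in place of $\hat\Delta_k,\hat\eta_k,\hat\kappa_k^2,U_j$. These quantities are functions of $V$ alone. We show that
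$$\mathbb P\{(n,b,w,\hat\jmath)=(n^\circ,b^\circ,w^\circ,j^\circ)\}\to1. \tag{8}$$

A neighboring change point satisfies $\Delta_{k\pm1}\le|\eta_{k\pm1}-\eta_k|$. Theorem 1 therefore gives $\hat\Delta_k/\Delta_k\to1$ and $(\hat\eta_k-\eta)/\Delta_k\to0$ in probability. Two applications of Lemma 8 give $\mathbb P(n=n^\circ,\,b=b^\circ)\to1$.

From now on, all statistics are computed on the window $(n^\circ,b^\circ)$, which we write as $(n,b)$. For every value of $V$,
$$\Delta_k/17\le n\le\Delta_k/8,\qquad 0\le\eta-b\le n/2+1 .$$
So the window is regular, and Lemma 7 applies by Assumption 2.

By Proposition 1, with probability tending to one, every admissible $j$ satisfies
$$\mu_j-\kappa^2/\ell-2\tau_{n,j}\le U_j-\tau_{n,j}\le\kappa^2+\kappa^2/\ell .$$
Take $j=j^\dagger+h$ with $h$ fixed. Lemmas 6 and 7 give $\mu_j\ge(1-C2^{-hr})\kappa^2$ and $\tau_{n,j}=o(\kappa^2)$. Since $h$ is arbitrary, $\hat\kappa_k^2/\kappa^2\to1$ in probability. Lemma 8 then gives $\mathbb P(w=w^\circ)\to1$.

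Let $\bar\jmath$ be the least $j\ge j^*$ with $D_j\ge n\kappa^2/\Lambda$, where $j^*$ is defined after Lemma 6. Then $D_{\bar\jmath}\le C(n\kappa^2/\Lambda+\kappa^{-p/r})$, and $\bar\jmath$ is admissible by Lemma 7. Since $\kappa^2/4<w^\circ\le\kappa^2/2<\mu_{\bar\jmath}$, the level $j^\circ$ exists and $j^\circ\le\bar\jmath$.

If $w=w^\circ$ but $\hat\jmath\ne j^\circ$, then $w^\circ$ lies between $U_j$ and $\mu_j$ for some admissible $j\le\bar\jmath$. The variable $w^\circ$ is independent of the data and of $(V_1,V_2)$, and its density is at most $C/\kappa^2$. Given $(V_1,V_2)$, Proposition 1 bounds the probability of this event by
$$\frac C{\kappa^2}\sum_{j\le\bar\jmath\text{ admissible}}\mathbb E|U_j-\mu_j|\le\frac C\ell+\frac{C\sqrt{D_{\bar\jmath}}}{n\kappa^2}\le\frac C\ell+\frac C{\sqrt{n\kappa^2}}+\frac C{n\kappa^{2+p/(2r)}}\to0 .$$
This proves (8).

It now suffices to analyze the estimator computed with $(n^\circ,b^\circ,j^\circ)$. We condition on $V$ and allow its value to vary arbitrarily with $T$. A limit that holds along every such sequence holds uniformly in $V$, and hence unconditionally.

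Thus $n$, $b$ and $j=j^\circ$ are deterministic below. With $D=D_j$ and $\mu=\mu_j$,
$$\kappa^2/4\le\mu\le\kappa^2,\qquad \frac{n\kappa^2}{4\Lambda}\le D\le C\Big(\frac{n\kappa^2}\Lambda+\kappa^{-p/r}\Big). \tag{9}$$

### Step 2: moment and maximal inequalities

Put $\beta=2r/(2r+p)$ and
$$s^2=\kappa^2+D/n,\qquad N=s^2/\kappa^4,\qquad M=\kappa^\beta+\ell^3\big(\sqrt{D/n}+D/n\big).$$
By (9) and Lemma 7,
$$\kappa^{-2}\le N\le C\epsilon_k=o(n),\qquad s\sqrt N=N\kappa^2\ge1,\qquad \min\{\kappa^2,D/n\}\le C/\Lambda . \tag{10}$$

Let $g^*=\Pi_j\delta+\xi_2^*-\xi_{-2}^*$, where $\xi^*_{\pm2}$ are copies of $\xi_{\pm2}$ that are independent of each other and of the data. For $2\le q\lesssim\ell$, Lemmas 1, 2 and 6 give
$$[g^*]_q\le Cs,\qquad [\|g^*\|_\infty]_q\le CM.$$

Let $I\subset(b-3n,b+3n]$ be an interval of length at most $m$, where $1\le m\le6n$. Apply Lemma 4 conditionally on $g^*$, and then Lemma 5 to $g=\hat f_{2,j}-\hat f_{-2,j}$. Since $s\ge T^{-1}$,
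$$[\langle g^*,S_I\rangle]_q+[\langle g,S_I\rangle]_q\le C\{s\sqrt{qm}+qM\log^2(em)\}. \tag{11}$$

Bisect $I$ repeatedly. An initial or final subinterval $I'$ of $I$ is a union of at most one piece from each depth $i\le\lceil\log_2m\rceil$. There are at most $2^i$ pieces at depth $i$. By (11) with $q=2i+4$, the maximum of $|\langle g,S_\cdot\rangle|$ over those pieces has $[\cdot]_4$-norm at most
$$C\big\{s\sqrt{(i+2)m2^{-i}}+(i+2)M\log^2(em)\big\}.$$
Summing over $i$ gives
$$\Big[\max_{I'}|\langle g,S_{I'}\rangle|\Big]_4\le C\{s\sqrt m+M\log^4(em)\}. \tag{12}$$

We next bound the last term. For fixed $\varepsilon>0$ and $\max\{1,\varepsilon N\}\le m\le6n$, we claim that
$$M\log^4(em)\le C_\varepsilon(\kappa^{\beta/2}+\ell^{-1})\,s\sqrt m . \tag{13}$$
For the first part of $M$, put $y=m\kappa^2\ge\varepsilon$. Since $\kappa\le C$,
$$\kappa^\beta\log^4(ey/\kappa^2)\le C_\varepsilon\kappa^{\beta/2}\sqrt y\le C_\varepsilon\kappa^{\beta/2}s\sqrt m.$$
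For the second part, put $y_0=\min\{\kappa^2,D/n\}$. We have $s\sqrt m\ge\sqrt\varepsilon\,s^2/\kappa^2$, and (10) gives
$$\big(\sqrt{D/n}+D/n\big)\kappa^2/s^2\le\sqrt{y_0}+y_0\le C\ell^{-32}.$$
This absorbs the factor $\ell^3\log^4(em)\le C\ell^7$ and proves (13).

### Step 3: proof of part a

For $m\ge1$ within the search range,
$$Q(\eta+m)-Q(\eta)=md_++\langle g,S_{(\eta,\eta+m]}\rangle,\qquad Q(\eta-m)-Q(\eta)=md_--\langle g,S_{(\eta-m,\eta]}\rangle, \tag{14}$$
where $d_\pm=\frac12\langle g,\delta\rangle\mp\frac12\langle g,\xi_1+\xi_{-1}\rangle$. Proposition 1**b**, together with (10), (11) and (13), gives
$$\langle g,\delta\rangle=\mu+o_p(\kappa^2),\qquad \langle g,\xi_{\pm1}\rangle=O_p(s/\sqrt n)=O_p\big(\kappa^2\sqrt{N/n}\big)=o_p(\kappa^2). \tag{15}$$
So $d_\pm=\mu/2+o_p(\kappa^2)$, and $d_\pm\ge\kappa^2/16$ with probability tending to one.

Let $H$ be a large constant and put $m_i=2^iHN$. Suppose that $d_\pm\ge\kappa^2/16$ and $m_i\le|\tilde\eta-\eta|<2m_i$. Since $Q(\tilde\eta)\le Q(\eta)$, one of the inner products in (14) has modulus at least $m_i\kappa^2/16$ for some $m\le2m_i$. By (12), (13) and Markov's inequality,
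$$\mathbb P(|\tilde\eta-\eta|\ge HN)\le o(1)+\sum_{i\ge0}\frac{Cs^2m_i}{m_i^2\kappa^4}\le o(1)+\frac CH .$$
Thus $\tilde\eta-\eta=O_p(N)$, and part **a** follows from (10).

### Step 4: proof of part b

Here $f_\pm$ are fixed, so $N=O(1)$ and $D\asymp n/\Lambda\to\infty$. Lemmas 1 and 6 give
$$\|g-\delta\|_\infty\le CD^{-r/p}+O_p(\ell^3\Lambda^{-1/2})=o_p(1).$$
By (15), $\bar g\to\frac12\langle\delta,f_++f_-\rangle$ in probability. Hence, for each fixed $m$, the vector $(Q(\eta+t)-Q(\eta))_{|t|\le m}$ converges in law to $(P(t))_{|t|\le m}$.

We use the argmin theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). It states that minimizers converge in law if they are tight, the processes converge in law uniformly on compact sets, and the limit has continuous paths with an almost surely unique minimizer. Tightness was shown in Step 3, so part **b** follows.

### Step 5: the long-run variance of $g$ concentrates

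Suppose now that $\kappa\to0$ and that Assumption 3**a** holds. Then $N\to\infty$. Expand variances into autocovariances and apply Lemma 3. For every interval $I\subset\mathcal S_\pm$, this gives
$$\Sigma_\pm(\psi)\le C\|\psi\|^2,\qquad \Big|\operatorname{Var}\sum_{t\in I}\psi(X_t)-|I|\,\Sigma_\pm(\psi)\Big|\le C\|\psi\|^2 . \tag{16}$$
Define the deterministic quantities
$$v_\pm^2=\Sigma_\pm(\Pi_j\delta)+\mathbb E\Sigma_\pm(\xi_2)+\mathbb E\Sigma_\pm(\xi_{-2})\le Cs^2.$$
We claim that
$$[\Sigma_\pm(g^*)-v_\pm^2]_2+[\Sigma_\pm(g)-v_\pm^2]_2=o(s^2). \tag{17}$$

On $\mathcal V_j$ we can write $\Sigma_\pm(\psi)=\langle\psi,A\psi\rangle$, with $A$ self-adjoint and of norm at most $C$. Expand this form at $g^*$. By Lemma 2, each term $\langle\xi^*_i,A\xi^*_i\rangle$ deviates from its mean by at most $CD/(n\ell)$ in $[\cdot]_2$.

Each cross term has the form $\langle A\psi,\xi_i^*\rangle$, with $\psi$ independent of $\xi_i^*$ and $[\psi]_2\le Cs$. By Lemma 3, its $[\cdot]_2$-norm is at most $Cs/\sqrt n$. This is $o(s^2)$ because $ns^2\ge D\to\infty$.

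The same argument applies to $g$, after using Lemma 5 on the term $\langle A\xi_{-2},\xi_2\rangle$. This proves (17).

### Step 6: a functional limit theorem

Pass to a subsequence along which $\mu/\kappa^2\to\bar\mu\in[1/4,1]$ and $v_\pm/s\to\bar\sigma_\pm$. For $u\ge0$, define
$$Y(u)=\frac{\langle g,S_{(\eta,\eta+\lfloor uN\rfloor]}\rangle}{s\sqrt N},\qquad Y(-u)=-\frac{\langle g,S_{(\eta-\lfloor uN\rfloor,\eta]}\rangle}{s\sqrt N}.$$
Define $Y^*$ in the same way from $g^*$. We show that $Y$ converges in law, uniformly on compact sets, to two-sided Brownian motion with scale $\bar\sigma_-$ on the left and $\bar\sigma_+$ on the right.

*Finite-dimensional laws of $Y^*$.* A fixed linear combination of values of $Y^*$ can be written as
$$W^*=(s\sqrt N)^{-1}\sum_ha_h\langle g^*,S_{J_h}\rangle.$$
Here the $J_h$ are finitely many disjoint intervals, each on one side of $\eta$, and each $|J_h|/N$ has a positive limit. Let $\varsigma^2$ be the variance of the corresponding combination of the limit process.

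Fix an integer $R_0$. Cut each $J_h$ into $R_0$ nearly equal intervals and delete the last $\lceil\sqrt N\rceil$ points of each. By Lemma 3, the deleted points contribute $o(1)$ to $W^*$ in $[\cdot]_2$.

Let $W_i$ be the contributions of the remaining $O(R_0)$ intervals. They have the following properties.

- Given $g^*$, they are centered. By (21), their joint characteristic function factorizes up to an error $CR_0\alpha_{\lceil\sqrt N\rceil}\to0$.
- By (16) and (17), $\mathbb E(W_i^2\mid g^*)$ converges in mean to a constant $\varsigma_i^2=O(1/R_0)$, and $\sum_i\varsigma_i^2=\varsigma^2$.
- By (11) and (13), $\limsup_T\mathbb E|W_i|^3=O(R_0^{-3/2})$.

A third-order Taylor expansion of each conditional characteristic function gives
$$\limsup_T\big|\mathbb Ee^{\mathrm iW^*}-e^{-\varsigma^2/2}\big|=O(R_0^{-1/2}).$$
Let $R_0\to\infty$. Since the coefficients were arbitrary, $W^*$ converges in law to $\mathcal N(0,\varsigma^2)$.

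*Transfer to $Y$.* By (11) and (13), every fixed moment of $W^*$ is bounded in $T$. All moments of $W^*$ therefore converge to the Gaussian ones. By Lemma 5, the same linear combination of values of $Y$ has the same limiting moments. A Gaussian law is determined by its moments, so the finite-dimensional laws of $Y$ converge too.

*Equicontinuity.* Cover a compact set by $O(1/\varepsilon)$ intervals of length $\varepsilon$. By (12) and (13), the fourth moment of the oscillation of $Y$ on each interval has upper limit at most $C\varepsilon^2$. The sum of these bounds is $O(\varepsilon)$, which gives asymptotic equicontinuity.

By (14) and (15), the criterion $Q-Q(\eta)$, with time rescaled by $N$ and values divided by $N\kappa^2$, equals $\bar\mu|u|/2+Y(u)+o_p(1)$ uniformly on compact sets. The limit process has an almost surely unique minimizer. Step 3 and the argmin theorem give
$$(\tilde\eta-\eta)/N\xrightarrow{\mathcal D}\mathcal Z(\bar\mu,\bar\sigma_-,\bar\sigma_+). \tag{18}$$

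### Step 7: proof of part c

Under the conditions of **c.1**, (9) gives $\kappa^{-p/r}\ll D\ll n\kappa^2$. Lemma 6 then gives $\|\delta-\Pi_j\delta\|=o(\kappa)$. Hence
$$N\kappa^2\to1,\qquad \mu/\kappa^2\to1,\qquad v_\pm^2/s^2\to\sigma_\pm^2.$$
Now **c.1** follows from (18).

Under Assumption 3**b**, the functions $\Pi_j\delta$ and $\xi_2$ are supported in $\mathcal X$ and have integral zero, because $\mathbf 1_{\mathcal X}\in\mathcal V_j$. The space $\mathcal V_j$ contains $D-1$ orthonormal functions with these two properties. Bessel's inequality and (16) give
$$\mathbb E\|\xi_2\|^2\ge(D-1)(c_0n-C)/n^2.$$
Thus $v_\pm^2\ge c_0(\mu+\mathbb E\|\xi_2\|^2)\ge cs^2$, and $\bar\sigma_\pm>0$.

For positive parameters, $\mathcal Z$ has no atoms and is almost surely continuous in its parameters. So $G$ is jointly continuous in all four arguments. Brownian scaling gives
$$G(y;\mu',\sigma'_-,\sigma'_+)=G(y/N;\ \mu'/\kappa^2,\ \sigma'_-/s,\ \sigma'_+/s). \tag{19}$$
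By (15), (17), (18) and (19), the variable in **c.2** converges along our subsequence to $G(\mathcal Z;\bar\mu,\bar\sigma_-,\bar\sigma_+)$, where $\mathcal Z=\mathcal Z(\bar\mu,\bar\sigma_-,\bar\sigma_+)$. This limit is uniform on $(0,1)$. Every subsequence has a further subsequence of this kind, which proves **c.2**. ∎

## C Proof of Theorem 3

We keep the reduction and notation of Appendix B. Since $U_j=\langle g,\delta\rangle+\langle g,\xi_1-\xi_{-1}\rangle$, the claim about $U_{\hat\jmath}$ follows from (15). We treat $\hat\sigma_+^2$, and the proof for $\hat\sigma_-^2$ is the same.

Let $J_1,\dots,J_R$ be the batches, and put
$$W_i=\frac{\langle g,S_{J_i}\rangle}{s\sqrt m},\qquad W_0=\frac{\sqrt m\,\langle g,\xi_1\rangle}s .$$
Then $\hat\sigma_+^2/s^2=R^{-1}\sum_{i=1}^R(W_i-W_0)^2$, and $W_0=O_p(R^{-1/2})$ by (15). We show that
$$\mathbb E\Big(\frac1R\sum_{i=1}^RW_i^2-\frac{v_+^2}{s^2}\Big)^2\to0. \tag{20}$$
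The left side involves only products of at most four $W_i$. By Lemma 5, we may replace $g$ by $g^*$ at a cost $o(1)$. Write $W_i^*$ for the resulting variables.

By admissibility and Lemma 7,
$$\frac M{s\sqrt n}\le\frac C{\sqrt{n\kappa^2}}+\ell^3\Big(\frac1{\sqrt n}+\frac{\sqrt D}n\Big)\le C\ell^{-29}.$$
Since $m\asymp n/\ell$, inequality (11) gives $[W_i^*]_8\le C$.

By (16) and (17), the conditional mean of $R^{-1}\sum_iW_i^{*2}$ given $g^*$ differs from $v_+^2/s^2$ by $o(1)$ in $[\cdot]_2$. For $i\ne i'$, the second inequality in (21) and Hölder's inequality give
$$\mathbb E\big|\operatorname{Cov}(W_i^{*2},W_{i'}^{*2}\mid g^*)\big|\le C\alpha_{|i-i'|}^{1/2}.$$
So the expected conditional variance of the average is at most $C/R$. This proves (20).

Hence $\hat\sigma_\pm^2=v_\pm^2+o_p(s^2)$. Together with (17) and $v_\pm^2\ge cs^2$, this gives $\hat\sigma^2_\pm/\Sigma_\pm(g)\to1$ in probability.

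Step 7 of Appendix B now applies with the estimated parameters. It shows that $G(\tilde\eta-\eta;U_{\hat\jmath},\hat\sigma_-,\hat\sigma_+)$ is asymptotically uniform, which gives the coverage. By (19), the quantiles are $O_p(N)=O_p(\epsilon_k)$. ∎

## D Proof of Theorem 4

Fix a smooth function $\phi$ with compact support in $(0,1)^p$, $\int\phi=0$ and $\|\phi\|=1$. Let $1/h=\lfloor c_1\kappa^{-1/r}\rfloor$ and $D=h^{-p}$. Divide the unit cube into $D$ cubes of side $h$, with corners $x_\nu$. On the unit cube, define
$$\phi_\nu(x)=\kappa\,\phi\big((x-x_\nu)/h\big),\qquad f_\omega=1+\sum_{\nu=1}^D\omega_\nu\phi_\nu,\qquad \omega\in[-1,1]^D .$$
The Hölder constant of $f_\omega$ is at most $C\kappa h^{-r}\le Cc_1^r$. Choose $c_1$ small and then $\kappa_0$ small. Then $f_\omega\in\mathcal H^r(L)$, $1/2\le f_\omega\le2$ and $D\asymp\kappa^{-p/r}$.

We have $\|\phi_\nu\|^2=\kappa^2/D$, so $\|f_\omega-f_0\|=\kappa$ for every sign vector $\omega$. Below, $\omega$ and $\omega'$ are independent and uniform on $\{-1,1\}^D$.

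**Part a.** Put $y=T/\Delta\ge3$ and $J=\lfloor y\rfloor-2\ge y/4$. Under $\mathbb P_0$, all observations have density $f_0$, so $K=0$.

Under $\mathbb P_1$, draw $\omega$ and a uniform index $i\in\{1,\dots,J\}$. The observations in $(i\Delta,(i+1)\Delta]$ have density $f_\omega$, and the others have density $f_0$. Thus $\mathbb P_1$ is a mixture of laws in $\mathcal P(\kappa,\Delta)$ with $K=2$.

Likelihood ratios for different $i$ are independent under $\mathbb P_0$. Hence
$$\chi^2(\mathbb P_1,\mathbb P_0)=\frac1J\Big\{\mathbb E\Big(1+\frac{\kappa^2}D\sum_\nu\omega_\nu\omega_\nu'\Big)^\Delta-1\Big\}\le\frac1J\Big\{\exp\Big(\frac{\Delta^2\kappa^4}{2D}\Big)-1\Big\}.$$
For small $c$, the exponent is at most $\frac14\log y$. Then $\chi^2\le4(y^{1/4}-1)/y\le1$, so the total variation distance is at most $1/2$. Any $\hat K$ therefore errs with probability at least $1/4$ under $\mathbb P_0$ or under $\mathbb P_1$.

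**Part b.** Let $\mathbb Q_u$ be the mixture over $\omega$ in which the first $u$ observations have density $f_\omega$ and the rest have density $f_0$. Put $m=\lceil c_2\min\{\Delta,\epsilon\}\rceil\le\Delta$, where $c_2\in(0,1)$. Both $\mathbb Q_\Delta$ and $\mathbb Q_{\Delta+m}$ are mixtures of laws in $\mathcal P(\kappa,\Delta)$ with $K=1$.

Under $\mathbb Q_{\Delta+m}$, let $\bar\omega_t=\mathbb E(\omega\mid X_1,\dots,X_t)$. For $t<\Delta+m$, the conditional density of $X_{t+1}$ given the past is $f_{\bar\omega_t}$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathbb Q_{\Delta+m}\,\|\,\mathbb Q_\Delta)\le\sum_{t=\Delta}^{\Delta+m-1}\frac{\kappa^2}D\sum_\nu\mathbb E\bar\omega_{t,\nu}^2 .$$

By Jensen's inequality, revealing the other signs can only increase $\mathbb E\bar\omega_{t,\nu}^2$. Given those signs, let $p_\pm$ be the joint density of $X_1,\dots,X_t$ when $\omega_\nu=\pm1$. The second moment of the posterior mean of $\omega_\nu$ is then
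$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le t\int\big(\sqrt{1+\phi_\nu}-\sqrt{1-\phi_\nu}\big)^2\le\frac{2t\kappa^2}D .$$
It is also at most one. Since $t\le2\Delta$ and $1/\epsilon\le\kappa_0^2$,
$$\mathrm{KL}(\mathbb Q_{\Delta+m}\,\|\,\mathbb Q_\Delta)\le m\kappa^2\min\{1,\,4\Delta\kappa^2/D\}\le Cm/\epsilon\le C(c_2+\kappa_0^2).$$
For small $c_2$ and $\kappa_0$, this is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two mixtures, any estimator therefore has error at least $m/2$ with probability at least $1/4$. ∎

## E Large probability events

In this appendix $D=D_j\le T^2$ and $2\le q\lesssim\ell$, and each interval $I$ lies within one segment. By monotonicity of moments, we may take $q$ to be an even integer.

**Lemma 1.** If $|I|\le m$, where $1\le m\le T$, then
$$[S_I]_q\le C\ell^3\sqrt{mD},\qquad [\|S_I\|_\infty]_q\le C\ell^3(\sqrt{mD}+D).$$

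*Proof.* Let $\Gamma$ be a union of dyadic cubes of side $2^{-j}$. For independent random signs $\omega_\nu$, put $\psi_\omega=\mathbf 1_\Gamma\sum_\nu\omega_\nu\varphi_\nu$, so that $|\psi_\omega|\le C\sqrt D$. Let
$$W_\omega=\sum_{t\in I}\Big\{\psi_\omega(X_t)-\int\psi_\omega f_t\Big\}.$$
Averaging over the signs gives $\|S_I\mathbf 1_\Gamma\|^2=\mathbb E_\omega W_\omega^2$. By Jensen's inequality, $[S_I\mathbf 1_\Gamma]_q\le\sup_\omega[W_\omega]_q$. For $\Gamma=\mathbb R^p$, inequality (23) with $v\le C\sqrt D$ gives the first bound.

Under the density of the segment, each cube has probability at most $B/D$. List the cubes, and close a group as soon as its probability reaches $1/D$. This produces at most $D+1$ groups $\Gamma$, each of probability at most $(B+1)/D$.

For such a group, $\psi_\omega(X_t)$ has variance at most $C$. By (21), its covariances at lag $h$ are at most $C\min\{1,D\alpha_h\}$ in modulus. So (23) applies with $v^2\le C\ell$ and gives
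$$[S_I\mathbf 1_\Gamma]_q\le C\ell^3(\sqrt m+\sqrt D).$$
By (4), $\|S_I\|_\infty\le C\sqrt D\max_\Gamma\|S_I\mathbf 1_\Gamma\|$. We may assume $q\ge\ell$, so taking the maximum costs only a factor $(D+1)^{1/q}\le C$. ∎

The next lemma removes the logarithms from the first bound. This is what gives the sharp factor $\sqrt{\log(T/\Delta)}$ in Theorem 1.

**Lemma 2.** Let $|I|=n\ge\Lambda$ and $D\ge\Lambda$. Let $A$ be a self-adjoint operator on $\mathcal V_j$ of norm at most one. Then
$$\big[\langle S_I,AS_I\rangle-\mathbb E\langle S_I,AS_I\rangle\big]_q\le CnD/\ell,\qquad [S_I]_q\le C\sqrt{nD}.$$

*Proof.* Let $I',I''$ be adjacent subintervals of length at most $m$, with $I'$ first. Let $J$ consist of the first $\lceil C_1\ell^2\rceil$ points of $I''$, or all of $I''$ if it is shorter. Here $C_1$ is the constant of Lemma 5. By (4),
$$|\langle AS_{I'},S_J\rangle|\le C\ell^2\sqrt D\,\|S_{I'}\|.$$
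Lemmas 5 and 4, together with (4), give
$$[\langle AS_{I'},S_{I''\setminus J}\rangle]_q\le T^{-1}+C\big(\sqrt{\ell m}+\ell^3\sqrt D\big)[S_{I'}]_q .$$
Combining these bounds with Lemma 1,
$$[\langle AS_{I'},S_{I''}\rangle]_q\le C\ell^6\big(m\sqrt D+\sqrt m\,D\big).$$

Bisect $I$ repeatedly until the pieces have length of order $n^{1/4}$. Then $\langle S_I,AS_I\rangle$ is the sum of the quadratic forms over the final pieces, plus twice the sum of one cross term for each bisection.

At depth $i$ there are $2^i$ cross terms, with $m\asymp n2^{-i}$. The total of their $[\cdot]_q$-norms is at most
$$C\ell^6\sum_{i:\,2^i\le Cn^{3/4}}\big(n\sqrt D+2^{i/2}\sqrt n\,D\big)\le C\ell^7nD\,(D^{-1/2}+n^{-1/8}).$$
Centering at most doubles this bound.

The $O(n^{3/4})$ quadratic forms over the final pieces are bounded by $Cn^{1/2}D$ and form a sequence satisfying (1). By (23), their centered sum has $[\cdot]_q$-norm at most $C\ell^3n^{7/8}D$. Since $n,D\ge\ell^{64}$, the first claim follows.

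Finally, (22) gives $\mathbb E\|S_I\|^2\le CnD$. The second claim follows by taking $A$ to be the identity. ∎

**Proposition 1.** Consider a regular window with $n\ge\Lambda$, and let $j$ be admissible.

**a.** We have $[U''_j]_q\le C\sqrt{qD_j}/n$. For $\lambda$ larger than a constant,
$$\mathbb P\big(|U''_j|>\tau_{n,j}\text{ for some admissible }j\big)\le C\lambda^{-2}(n/T)^2.$$

**b.** If $n\kappa^2\ge\Lambda$, then $[\langle\Pi_j\delta,\xi_i\rangle]_q\le C\kappa^2\ell^{-30}$ for each $i$, and
$$\mathbb P\big(|U'_j|>\kappa^2/\ell\text{ for some admissible }j\big)\le T^{-2}.$$

*Proof.* **a.** Distinct blocks are at least $n$ apart. For $i=\pm2$ and $i'=\pm1$, Lemmas 5 and 4 give
$$[\langle\xi_i,\xi_{i'}\rangle]_q\le\frac1T+\frac Cn\big\{\sqrt{qn}\,[\xi_i]_q+\ell^3[\|\xi_i\|_\infty]_q\big\}.$$
By Lemmas 1 and 2 and admissibility, this is at most
$$\frac{C\sqrt D}n\Big\{\sqrt q+\ell^6\Big(\frac1{\sqrt n}+\frac{\sqrt D}n\Big)\Big\}\le\frac{C\sqrt{qD}}n.$$
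Since $2\le x_{n,j}\le C\ell$, Markov's inequality with $q=2x_{n,j}$ gives
$$\mathbb P(|U_j''|>\tau_{n,j})\le(C/\lambda)^{2x_{n,j}}\le C\lambda^{-2}e^{-2x_{n,j}}=\frac{C\lambda^{-2}(n/T)^2}{(1+|j-j_n|)^2}.$$
Summing over $j$ proves the claim.

**b.** Lemmas 4 and 6 bound the moment by $C(\kappa\sqrt{\ell/n}+\ell^3/n)\le C\kappa^2\ell^{-30}$. Apply Markov's inequality with $q\asymp\ell$, and take a union bound over the $O(\ell)$ admissible levels. ∎

## F α-mixing condition

### F.1 Covariance and moment inequalities

We use three known results.

First, let $Y$ be a function of the observations up to time $t$, and $Y'$ a function of those from time $t+h$ on. Then (Doukhan, 1994, Section 1.2)
$$|\operatorname{Cov}(Y,Y')|\le C\alpha_h[Y]_\infty[Y']_\infty,\qquad |\operatorname{Cov}(Y,Y')|\le C\alpha_h^{1/2}[Y]_4[Y']_4 . \tag{21}$$

Second, suppose that such $Y,Y'$ take values in a separable Hilbert space, with $\|Y\|\le a$ and $\|Y'\|\le a'$. Then, with an absolute constant (Dehling and Philipp, 1982),
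$$|\mathbb E\langle Y,Y'\rangle-\langle\mathbb EY,\mathbb EY'\rangle|\le C\alpha_h\,aa' . \tag{22}$$
For variables with finitely many values, (22) is Grothendieck's inequality applied to the first bound in (21). The general case follows by approximation.

Third, let $Y_1,\dots,Y_m$ be centered real variables that satisfy (1) and $|Y_t|\le M_0$. Suppose that
$$\operatorname{Var}Y_t+2\sum_{t'>t}|\operatorname{Cov}(Y_t,Y_{t'})|\le v^2\qquad\text{for all }t.$$
Theorem 2 of Merlevède, Peligrad and Rio (2009), which needs no stationarity, gives for $m\ge2$
$$\mathbb P\Big(\Big|\sum_tY_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{v^2m+M_0^2+xM_0\log^2m}\Big).$$
Integrating the tail gives, for all $q\ge2$ and $m\ge1$,
$$\Big[\sum_tY_t\Big]_q\le C\{v\sqrt{qm}+qM_0\log^2(em)\}. \tag{23}$$
By (21), one can always take $v=CM_0$.

**Lemma 3.** For $\psi\in L_2$ and all $t,t'$,
$$|\operatorname{Cov}(\psi(X_t),\psi(X_{t'}))|\le Ce^{-2c_\alpha|t-t'|/3}\|\psi\|^2 .$$

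*Proof.* Assume $\|\psi\|=1$. For $t=t'$, use $f_t\le B$. For $h=|t-t'|\ge1$, Assumption 1 gives, for any $\psi',\psi''\in L_2$,
$$|\operatorname{Cov}(\psi'(X_t),\psi''(X_{t'}))|\le(B+B^2)\int_{\mathcal X}|\psi'|\int_{\mathcal X}|\psi''| .$$
Write $\psi=\psi_1+\psi_2$, with $\psi_1=\psi\mathbf 1_{\{|\psi|\le y\}}$. Then $\int|\psi_2|\le1/y$ and $\int_{\mathcal X}|\psi|\le\sqrt B$. So the three covariances involving $\psi_2$ are at most $C/y$. The remaining one is at most $C\alpha_hy^2$ by (21). Take $y=e^{2c_\alpha h/3}$. ∎

**Lemma 4.** For deterministic $\psi\in\mathcal V_j$, an interval $I$ with $|I|\le m$, where $m\ge1$, and $q\ge2$,
$$[\langle\psi,S_I\rangle]_q\le C\{\sqrt{qm}\,\|\psi\|+q\log^2(em)\,\|\psi\|_\infty\}.$$

*Proof.* By (4), $\langle\psi,S_I\rangle=\sum_{t\in I}\{\psi(X_t)-\mathbb E\psi(X_t)\}$. By Lemma 3, (23) applies with $v=C\|\psi\|$. ∎

### F.2 Decoupling

Strong mixing does not in general allow a high-dimensional block statistic to be coupled with an independent copy. Its moments can still be compared with those of such a copy.

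**Lemma 5.** Let $q\lesssim\ell$ be a positive integer. Let $\xi$, $(\zeta_1,\dots,\zeta_q)$ and $\xi'$ be functions of the observations in three successive time intervals. Suppose that all these variables take values in $\mathcal V_j$ and have norm at most $T^3$. Suppose also that the gaps between the intervals are at least $C_1\ell^2$, for a large enough constant $C_1$. Let $\xi^*,\xi'^*$ be copies of $\xi,\xi'$ that are independent of each other and of the data. Then
$$\Big|\mathbb E\prod_{i=1}^q\langle\xi+\xi',\zeta_i\rangle-\mathbb E\prod_{i=1}^q\langle\xi^*+\xi'^*,\zeta_i\rangle\Big|\le T^{-q}.$$
In particular, for even $q$,
$$[\langle\xi+\xi',\zeta_1\rangle]_q\le[\langle\xi^*+\xi'^*,\zeta_1\rangle]_q+T^{-1}.$$
Either $\xi$ or $\xi'$ may be omitted.

*Proof.* Expand the product into $2^q$ terms, indexed by the set $E$ of factors in which $\xi$ is chosen. In the Hilbert tensor power of $\mathcal V_j$, the term indexed by $E$ equals
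$$\Big\langle\xi^{\otimes|E|},\ \Big(\prod_{i\notin E}\langle\xi',\zeta_i\rangle\Big)\bigotimes_{i\in E}\zeta_i\Big\rangle .$$
The first argument depends only on the first interval, and the second only on the later two. By (22), replacing $\xi^{\otimes|E|}$ by its mean changes the expectation by at most $Ce^{-2c_\alpha C_1\ell^2}T^{6q}$.

The resulting expression is an inner product of $\xi'^{\otimes(q-|E|)}$ with a function of the middle interval. A second application of (22) replaces this tensor by its mean, at the same cost. What remains is the expectation of the corresponding term with independent copies.

The total error is at most $C2^qe^{-2c_\alpha C_1\ell^2}T^{6q}$. Since $q\lesssim\ell$, this is at most $T^{-q}$ for large $C_1$. ∎

## G Additional technical results

In Lemmas 6 and 7, $\delta$ is the difference of two densities satisfying Assumption 1**a**, and $\kappa=\|\delta\|$. Note that $\kappa\le2\sqrt B$.

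**Lemma 6.** For all $j\ge0$,
$$\|\delta-\Pi_j\delta\|_\infty\le C2^{-jr},\qquad \|\delta-\Pi_j\delta\|^2\le C\kappa2^{-jr},\qquad \|\Pi_j\delta\|_\infty\le C\kappa^{2r/(2r+p)}.$$

*Proof.* The projection acts cube by cube. It reproduces polynomials of degree less than $\bar r$, and it is bounded in the supremum norm uniformly in $j$. Comparing $\delta$ with a Taylor polynomial on each cube gives the first bound.

The second bound follows from
$$\|\delta-\Pi_j\delta\|^2=\langle\delta,\delta-\Pi_j\delta\rangle\le\sqrt B\,\kappa\,\|\delta-\Pi_j\delta\|_\infty.$$

By the first bound and (4), $\|\delta\|_\infty\le C(2^{-ir}+2^{ip/2}\kappa)$ for every $i\ge0$. Choose $2^i\asymp\kappa^{-2/(2r+p)}$ and use $\|\Pi_j\delta\|_\infty\le C\|\delta\|_\infty$. This gives the third bound. ∎

For $\kappa>0$, let $j^*$ be the least $j\ge0$ with $2^{jr}\ge C_*/\kappa$. By Lemma 6, we can fix the constant $C_*$ so that $\mu_j\ge\frac34\kappa^2$ for all $j\ge j^*$. Moreover, $D_{j^*}\asymp\kappa^{-p/r}$.

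**Lemma 7.** Suppose that $\lambda\to\infty$, $\lambda\le\ell$, $\rho\le n\le T/10$ and
$$z:=n\kappa^{2+p/(2r)}\ge\lambda^2\sqrt{\log(T/n)+\iota}.$$
Then
$$n\kappa^2\ge\Lambda^3,\qquad \kappa^{-p/r}\le n^2\Lambda^{-3},\qquad \min\{\kappa^2,\ \kappa^{-p/r}/n\}\le\Lambda^{-3}.$$
Let $j^\dagger$ be the least $j\ge j^*$ with $D_j\ge\Lambda$. For each fixed integer $h\ge0$, the level $j^\dagger+h$ is admissible for large $T$, and $\tau_{n,j^\dagger+h}/\kappa^2\to0$. Both statements hold uniformly over such $n$ and $\delta$.

*Proof.* Since $z\ge1$, we have $\kappa\ge n^{-2r/(4r+p)}$. So
$$n\kappa^2\ge n^{p/(4r+p)},\qquad \kappa^{-p/r}\le n^{2-8r/(4r+p)}.$$
For every $\kappa>0$, we also have $\min\{\kappa^2,\kappa^{-p/r}/n\}\le n^{-2r/(2r+p)}$. The three inequalities follow from $n^\vartheta\ge\Lambda^3$.

Admissibility follows because $D_{j^\dagger}\le C\max\{\Lambda,\kappa^{-p/r}\}$. Increasing the level by $h$ changes the threshold by a bounded factor, so it remains to bound the threshold for $h=0$.

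If $j^\dagger>j^*$, then $D_{j^\dagger}\le2^p\Lambda$. In this case $\tau_{n,j^\dagger}/\kappa^2\le C\lambda\sqrt{\Lambda\ell}/\Lambda^3\to0$.

Suppose that $j^\dagger=j^*$. When $r_0\ne r$, we use $|j^*-j_n|\le C\ell$. When $r_0=r$, we use $2^{j_n-j^*}\asymp z^{2/(4r+p)}$. In both cases,
$$x_{n,j^*}\le C\{\log(T/n)+\iota+\log z\}.$$
Since $z\ge\lambda^2$,
$$\frac{\tau_{n,j^*}}{\kappa^2}\le\frac{C\lambda\sqrt{x_{n,j^*}}}z\le\frac C\lambda+C\sqrt{\frac{\log z}z}\to0.\qquad∎$$

**Lemma 8.** Let $V_0$ be uniform on $[0,1)$ and independent of $y_T$. If $\hat y_T-y_T\to0$ in probability, then $\mathbb P(\lfloor\hat y_T\rfloor_{V_0}\ne\lfloor y_T\rfloor_{V_0})\to0$.

*Proof.* If the rounded values differ and $|\hat y_T-y_T|\le\varepsilon$, then $y_T$ is within $\varepsilon$ of $\mathbb Z+V_0$. The latter event has probability at most $2\varepsilon$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎
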